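# Comparison Constraints in the Containment of Recursive Queries and Their Impact on Rewritings Using Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Datalog programs with arithmetic comparisons over the rationals and study the following problem: is a given program $P$ contained in a given conjunctive query $Q$ with comparisons? This is the test for soundness of a recursive rewriting using views, and it is known to be undecidable in general. We determine its complexity for every fixed satisfiable *filter*, the Boolean combination of comparisons that $Q$ uses. If the filter meets three explicit conditions, the problem is 2EXPTIME-complete. Otherwise it is undecidable, even for linear programs and one fixed query with two relational subgoals.

We also study whether a query has a maximally contained rewriting that is a finite union of conjunctive queries with comparisons, using given conjunctive views with comparisons. This is undecidable for every filter that fails the conditions. It is decidable when the query compares variables only with constants.

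## 1. Introduction

Conjunctive queries with arithmetic comparisons (CQACs) model the select-project-join part of SQL. Containment is NP-complete for conjunctive queries (CQs) [8] and $\Pi_2^p$-complete for CQACs [12, 14]. When a query is answered using views, a containment test is what certifies that a rewriting returns only correct answers.

Arithmetic comparisons (ACs) bring recursion into this setting. A maximally contained rewriting (MCR) may have to be recursive although the query and the views are not [3]. Afrati and Damigos [2] construct MCRs in Datalog with ACs (Datalog$^{AC}$) for arbitrary CQAC views and for classes of queries with semi-interval ACs, such as $X\le 5$. They test a CQAC rewriting by expanding it, and they justify their recursive rewritings by a proof tailored to their construction. We ask:

> For which comparisons in the query can one check that an arbitrary Datalog$^{AC}$ program is a contained rewriting?

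We write a query as $Q=Q_0+\beta$, where $Q_0$ holds the relational subgoals and the *filter* $\beta$ is a Boolean combination of ACs. The question amounts to the following problem.

> $\mathrm{Cont}(\beta)$: given a Datalog$^{AC}$ program $P$ and $Q_0$, is $P\sqsubseteq Q_0+\beta$?

For an example, consider
$$Q()\ \text{:-}\ a(X,Z),\ b(Z,Y),\ X\le Y .$$
The program that looks for a cycle of alternating $a$- and $b$-edges is contained in $Q$, because values cannot strictly decrease all the way round a cycle. Here the AC relates different subgoals, and longer cycles need more containment mappings. Nevertheless, $\mathrm{Cont}(X\le Y)$ is decidable. In contrast, $\mathrm{Cont}(X<Y)$ is not.

Definition 4.1 divides all filters into *tame* and *wild* ones by three conditions that can be checked by finite inspection. Our main result is the following.

**Theorem 1.1.** *Let $\beta$ be a satisfiable filter over the rationals.*

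1. *If $\beta$ is tame, then $\mathrm{Cont}(\beta)$ is 2EXPTIME-complete, and it is EXPSPACE-complete for linear programs.*
2. *If $\beta$ is wild, then $\mathrm{Cont}(\beta)$ is undecidable, even for linear programs and a fixed Boolean query with two relational subgoals.*

Table 1 lists some cases.

| Filter of the query | Containment; checking a Datalog$^{AC}$ rewriting | Existence of a finite MCR |
|---|---|---|
| Any ACs between a variable and a constant | 2EXPTIME-complete | decidable |
| The same, together with $X\le Y_1,\dots,X\le Y_m$ | 2EXPTIME-complete | not settled here |
| Any other tame filter | 2EXPTIME-complete | not settled here |
| $X<Y$, or $X\ne Y$ | undecidable | undecidable |
| $X\le Y\wedge Y\le Z$, or $X\le Y\wedge Z\le W$ | undecidable | undecidable |
| Any other wild filter | undecidable | undecidable |

*Table 1: Results for satisfiable filters. Programs and views may use any ACs and constants.*

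The contributions are these:

- We prove that every wild filter lets a fixed query test two arbitrarily long sequences for equality (Section 5).
- For tame filters, we prove that a counterexample to containment can be reordered so that the values of each subderivation form boundedly many intervals. This gives a containment test of optimal complexity (Sections 6 and 7).
- We prove that the existence of a finite MCR using CQAC views is undecidable for every wild filter. We prove it decidable for all semi-interval queries, by reduction to a result of [5] (Section 8).

Sections 2 and 3 contain related work and definitions, and Section 4 introduces tame filters. Two proofs are placed in the appendices.

## 2. Related work

*Containment of recursive queries:* Containment between Datalog programs is undecidable [18]. Containment of a Datalog program in a union of CQs is 2EXPTIME-complete, and EXPSPACE-complete for linear programs [9]. The work closest to ours is that of Levy and Sagiv [13]. They show that ACs in the program preserve decidability, whereas ACs in the containing queries, already disequations, lead to undecidability. They also treat *local* ACs, whose variables occur together in one relational subgoal. Thus decidability of containment for semi-interval filters is not new. A similar restriction underlies the decidability results for linear orders in [4]. Our upper bound allows arbitrary local ACs together with a tame filter on variables of different subgoals, and our lower bound covers every other filter.

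*Rewritings and MCRs:* Afrati, Li and Mitra [3] decide the existence of equivalent rewritings. They observe that the argument does not extend to MCRs, and they solve special semi-interval cases, which are extended in [2]. We know of no earlier result that settles the existence of finite MCRs for all CQACs or for all semi-interval queries.

*Other work with order constraints:* Bodirsky and Kára [6] classify constraint satisfaction over the rational order. Our boundary differs from theirs. The constraint $X\ge Y$ is tractable, yet its negation is wild. Betweenness is NP-hard, yet its negation is tame.

*Techniques:* Our first gadget is the familiar use of functional dependencies against Datalog [1, 13]. The plan of simplifying a counterexample across every edge of a tree follows the bounded clique-width and data-cut arguments of [7, 10], which concern equality of values. The pairs of tuples in Lemma 6.2 are a variant of the splittable patterns of [11].

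## 3. Preliminaries

Values are rational numbers. An AC compares a variable with a variable or a constant by one of $<,\le,=,\ne,\ge,>$. A finite set of constants cuts the other rationals into open intervals, called *gaps*. The *order type* of a tuple records all comparisons among its entries and the constants under consideration.

In $Q=Q_0+\beta$, the relational subgoals may contain constants and repeated variables, and they contain every variable of $Q$. If $\beta$ is a conjunction, then $Q$ is a CQAC. In Sections 6 and 7 we also allow $Q_0$ to contain local ACs. A *match* of $Q$ in a database is an assignment that sends the relational subgoals to facts and satisfies the local ACs of $Q_0$. It produces an answer if it also satisfies $\beta$.

### 3.1 Testing containment of a Datalog query

A Datalog$^{AC}$ program is a finite set of safe rules whose bodies may contain ACs. It is *linear* if each rule has at most one intensional (IDB) subgoal. In a *derivation tree*, each node carries an instantiated rule whose ACs are true, and its children derive the IDB subgoals of that rule. We write $D_T$ for the set of extensional (EDB) facts in a tree $T$.

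We may assume that $P$ and $Q$ are Boolean. Otherwise, take a new relation $ans$, add to $Q$ the subgoal $ans$ applied to its head tuple, and add to $P$ the rule $goal\ \text{:-}\ p(\bar Z),ans(\bar Z)$, where $p$ is the query predicate. By monotonicity, $P\not\sqsubseteq Q$ if and only if $Q$ is false on $D_T$ for some derivation tree $T$ of $goal$. We call such a tree a *counterexample*.

### 3.2 Answering queries using views

Let $\mathcal V$ be a finite set of CQAC views. A view instance $I$ is *consistent* if $I\subseteq\mathcal V(D)$ for some database $D$. The *certain answers* of $Q$ on $I$ are the tuples that lie in $Q(D)$ for every such $D$.

A query $R$ over the views is a *contained rewriting* if $R(\mathcal V(D))\subseteq Q(D)$ for all $D$. A *finite MCR* is a finite, possibly empty, union of CQAC contained rewritings that contains every CQAC contained rewriting. Rewritings are compared on consistent instances, as is done in [2] by rectification.

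## 4. Reasoning with Arithmetic Comparisons

### 4.1 Tame and wild filters

An assignment divides the variables and constants of $\beta$ into classes of equal value. Listing the classes in increasing order gives a word, called an *arrangement*, whose *letters* are the classes. The arrangement determines the truth value of $\beta$, so we speak of *true* and *false* arrangements.

A letter is *free* if it contains no constant. A *block* is a nonempty word of free letters. Moving or splitting free letters always yields another arrangement.

**Definition 4.1.** A filter is *tame* if the following hold for all blocks $F,G,H,F_i,G_i$ and all contexts $u,u',u_i$ for which the words shown are arrangements. Otherwise it is *wild*.

- **(T0)** If $u\,(K\cup L)\,u'$ is false, where $K$ and $L$ are disjoint free letters, then $uKLu'$ is false.
- **(T1)** If $uHFGu'$ and $uFGHu'$ are false, then $uFHGu'$ is false.
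- **(T2)** For $\varepsilon\in\{0,1\}^r$, let $w_\varepsilon=u_0W_1u_1\cdots W_ru_r$, where $W_i=F_iG_i$ if $\varepsilon_i=0$ and $W_i=G_iF_i$ if $\varepsilon_i=1$. If $w_{0\cdots0}$ and $w_{1\cdots1}$ are false, then every $w_\varepsilon$ is false.

For example, $X<Y$ and $X\ne Y$ violate (T0). The filter $X\le Y\wedge Y\le Z$ violates (T1), and $X\le Y\wedge Z\le W$ violates (T2).

A *shuffle* of two words is an interleaving that keeps the order within each word.

**Lemma 4.2.** *Let $\beta$ be tame, and let $w_{0\cdots0}$ and $w_{1\cdots1}$ in (T2) be false. Then $u_0W_1u_1\cdots W_ru_r$ is false whenever each $W_i$ is a shuffle of $F_i$ and $G_i$.*

*Proof.* First let $r=1$, so that $uFGu'$ and $uGFu'$ are false. We use induction on the length of $FG$. By symmetry, assume that the shuffle starts with the first letter $K$ of $F=KF'$. If $F'$ is empty, the shuffle is $FG$. Otherwise (T1) shows that $uKGF'u'$ is false. Since $uKF'Gu'$ is also false, the inductive hypothesis applies to $F'$ and $G$ with left context $uK$.

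For general $r$, all $w_\varepsilon$ are false by (T2). Apply the case $r=1$ at positions $1,\dots,r$ in turn. After the $i$-th application, every word with arbitrary shuffles in the first $i$ positions, and $F_jG_j$ or $G_jF_j$ in each later position $j$, is false. ∎

### 4.2 Conjunctions of ACs

A *star* is a conjunction $X\le Y_1\wedge\dots\wedge X\le Y_m$ or $X\ge Y_1\wedge\dots\wedge X\ge Y_m$, with $m\ge0$. The *placement* of an assignment says, for each variable, which constant of $\beta$ it equals or in which gap it lies. For a conjunction $\beta$ and a placement $\pi$, let $\beta_\pi$ consist of the ACs of $\beta$ between variables placed in the same gap.

**Proposition 4.3.**

1. *A filter that compares variables only with constants is tame.*
2. *A disjunction of tame filters is tame.*
3. *A conjunction $\beta$ of ACs is tame if and only if, for the placement $\pi$ of every satisfying assignment, $\beta_\pi$ is equivalent to a set of equations together with a star.*

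The proof is in Appendix A. In particular, a star together with any number of open or closed semi-interval ACs is tame. So is "$Y$ is not strictly between $X$ and $Z$", which is a disjunction of two stars. Constants can also make a filter tame, as in $X\le Y\wedge Y\le Z\wedge X\le0\wedge Z\ge1$.

## 5. Hardness Results

### 5.1 Wild filters. Comparing two sequences

Fix a two-symbol alphabet $\Gamma$ and an end marker $\#$. The *code* of a word replaces each symbol $\gamma$ by the four *labels* $(\gamma,0)(\gamma,1)(\gamma,2)(\gamma,3)$. Labels $(\gamma,i)$ and $(\gamma',j)$ *clash* if $i-j\equiv2\pmod 4$, or if $\gamma\ne\gamma'$ and $1\in\{i,j\}$. Labels at equal or adjacent positions of a code do not clash.

A gadget specifies three things:

- *cells*, which are tuples of values of a fixed length;
- a start cell for each of two *sides*, 1 and 2;
- for each side and label, a *step*, which is a conjunction of relational atoms and ACs on two cells.

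A *chain* for a word is a sequence of cells that begins with the start cell of its side, in which the $i$-th pair of consecutive cells satisfies the ACs of the step for the $i$-th label of the code. The *facts* of the chain are the instantiated relational atoms of these steps.

**Lemma 5.1.** *For every wild $\beta$ there are a gadget and a query*
$$Q_\beta()\ \text{:-}\ a(\bar Z,\bar X),\ b(\bar Z,\bar Y),\ \beta(\bar X,\bar Y)$$
*with the following property. Two words $w,w'\in\Gamma^*\#$ are equal if and only if there are a chain for $w$ on side 1 and a chain for $w'$ on side 2 on whose facts $Q_\beta$ is false.*

*Proof.* The tuples $\bar X,\bar Y$ will partition the $k$ variables of $\beta$. The *key* $\bar Z$ has room for two cells and two more values. Shorter keys are padded with zeros. The first entry of a key is a constant, called its *tag*.

Take a violation of Definition 4.1. Give fixed values to the letters of its contexts, and put their variables in $\bar X$. For each place between two contexts reserve an open interval, called a *track*, so that the fixed values and the tracks lie in the order of the word. All facts below use these fixed values.

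**Gadget 1: (T0) fails.** Here $u(K\cup L)u'$ is false and $uKLu'$ is true. Let $\bar Y$ be the variables of $L$. A cell is one value in the track, and both sides have the same start cell. Choose distinct constants $\kappa_\ell$ in the track, one for each label $\ell$.

On either side, a step $(c,c')$ with label $\ell$ requires that $c<c'$ lie in the track. It contains:

- an $a$-fact and a $b$-fact with key $(1,c)$, giving $K$ and $L$ respectively the value $c'$;
- an $a$-fact and a $b$-fact with key $(2,c)$, giving them the value $\kappa_\ell$.

If $Q_\beta$ is false, two steps that start in the same cell have the same label and end in the same cell. Hence one word is a prefix of the other, and the end markers give $w=w'$. Conversely, if $w=w'$, use the same chain twice. Every match then gives $K$ and $L$ equal values, so $Q_\beta$ is false.

**Gadget 2: (T1) or (T2) fails.** If (T1) fails, let $\bar Y$ be the variables of $H$, and let $p$ denote the only track.

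Otherwise, take a violation of (T2) with the least $r$, and let $\bar Y$ be the variables of the $G_i$. We claim that there are tracks $p\ne q$ such that
$$w_\varepsilon\text{ is true whenever }\varepsilon_p=1\text{ and }\varepsilon_q=0. \tag{1}$$
Clearly $r\ge2$, and the claim is immediate for $r=2$. Let $r\ge3$, and call $\varepsilon$ false if $w_\varepsilon$ is false. By minimality, if two false vectors agree in some coordinate, the whole subcube that they span is false.

Suppose that a nonconstant vector is false. Comparing it with $0\cdots0$ shows that some unit vector $e_i$ is false. Comparing $e_i$ with $1\cdots1$ shows that all vectors with $\varepsilon_i=1$ are false. For $j\ne i$, the false vector $e_i+e_j$ has a zero coordinate, so $e_j$ is false, and then so are all vectors with $\varepsilon_j=1$. Thus every vector is false, a contradiction. Hence only the two constant vectors are false, and (1) holds.

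*Construction.* A cell $c$ consists of $4k+1$ increasing values in each track. Its middle value in track $i$ is $c^i$. A cell is *below* another if, in each track, all its values are smaller than all values of the other. The start cells are $c_0$ on side 1 and $d_0$ on side 2, with $c_0$ below $d_0$. The ACs of a step $(c,c')$ say that $c,c'$ are cells and that both $c$ and $d_0$ are below $c'$.

A set of values *offers $a$-facts* under a tag as follows. We include every $a$-fact with that tag which gives, in each track, increasing values from the set to the letters of $FG$ (for (T2), of $F_i$). It *offers $b$-facts* in the same way for $H$ (for (T2), for $G_i$). The steps contain the following offers.

- There is a tag for each side $s$ and each ordered pair $(\ell,\ell')$ of clashing labels. Under it, steps of side $s$ with label $\ell$ offer $a$-facts, and steps of the other side with label $\ell'$ offer $b$-facts. Each uses the values of both of its cells.
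- Under one further tag $*$, each step of side 2 offers $a$-facts from its second cell, and each step of side 1 offers $b$-facts from its first cell.

The ACs fix the order of the values in a step, so these offers form a fixed conjunction of atoms.

*Equal words.* If $w=w'$, place the cells in the order $c_0,d_0,c_1,d_1,\dots$, each below the next. Clashing steps are at least two positions apart. So, of any two sets that offer an $a$-fact and a $b$-fact under one tag, one lies below the other in every track. Every match therefore has one of the two false arrangements of the violated condition.

*The converse.* Suppose that $Q_\beta$ is false on two chains. Associate the interval $[c^p,c'^p]$ with a step $(c,c')$. We claim that clashing steps $(c,c')$ of side 1 and $(d,d')$ of side 2 have disjoint intervals. Suppose that the intervals share a point $\tau$.

For (T1), each of the two steps has at least $2k$ values below $\tau$ and at least $2k$ above it. Name their sets of values $S,S'$ so that the $k$-th smallest value of $S$ is at most that of $S'$. Give $F$ values among the $k$ smallest of $S$. Give $H$ values among the $(k+1)$-th to $2k$-th smallest of $S'$. Give $G$ values of $S$ above $\tau$. This is a match with the true arrangement $uFHGu'$, a contradiction.

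For (T2), consider two cells in one track. If the middle value of the first is at most that of the second, then the $k$ lowest values of the first precede the $k$ highest values of the second. Thus in every track we can place $F_i$ and $G_i$ one after the other, in any order compatible with the middle values of the cells used.

The intersection gives $c^p\le d'^p$ and $d^p\le c'^p$. If $d'^q\le c^q$, then tag $*$ gives a match with $\varepsilon_p=1$ and $\varepsilon_q=0$. If $c^q<d'^q$, use the tag under which $(c,c')$ offers $a$-facts and $(d,d')$ offers $b$-facts. Taking $c',d$ in track $p$ and $c,d'$ in track $q$ again gives such a match. By (1), both cases make $Q_\beta$ true. This proves the claim.

The intervals of the first steps of the two sides share $d_0^p$. Starting from this pair, repeatedly advance on the side whose interval ends first, breaking ties arbitrarily, and stop when that side has no further step. Every visited pair $(i,j)$ of steps has intersecting intervals, so its labels do not clash. The difference $i-j$ starts at 0, changes by one at a time, and is never $2$ modulo 4. Hence $|i-j|\le1$ throughout.

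All steps of one side are visited. Its step $4m-2$ has label $(\gamma,1)$, where $\gamma$ is its $m$-th symbol. This step is paired with a step of the $m$-th symbol of the other word, so the two symbols are equal. Thus one word is a prefix of the other, and $w=w'$. ∎

**Theorem 5.2.** *For every wild $\beta$, it is undecidable whether a given linear Datalog$^{AC}$ program is contained in $Q_\beta$.*

*Proof.* We reduce from Post's correspondence problem [16]. Given pairs $(g_i,h_i)$ of nonempty words over $\Gamma$, it asks whether $g_{i_1}\cdots g_{i_m}=h_{i_1}\cdots h_{i_m}$ for some nonempty sequence of indices.

Let $\theta_i(c,d,c',d')$ be the conjunction of the steps that spell the code of $g_i$ from $c$ to $c'$ on side 1, and the code of $h_i$ from $d$ to $d'$ on side 2. Intermediate cells use fresh variables. Define $\theta_\#$ likewise for the pair $(\#,\#)$. With start cells $c_0,d_0$, take the following rules for all $i$:
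$$\begin{aligned}
reach(c',d')&\ \text{:-}\ \theta_i(c_0,d_0,c',d') &&\text{(first rules)}\\
reach(c',d')&\ \text{:-}\ reach(c,d),\ \theta_i(c,d,c',d') &&\text{(middle rules)}\\
goal&\ \text{:-}\ reach(c,d),\ \theta_\#(c,d,c',d') &&\text{(last rule).}
\end{aligned}$$
The rules are safe, since every cell variable of a step occurs in one of its atoms. Derivation trees of $goal$ correspond to pairs of chains for words $g_{i_1}\cdots g_{i_m}\#$ and $h_{i_1}\cdots h_{i_m}\#$. By Lemma 5.1, a counterexample exists if and only if the instance has a solution. ∎

### 5.2 All satisfiable filters

**Proposition 5.3.** *For satisfiable $\beta$, $\mathrm{Cont}(\beta)$ is 2EXPTIME-hard, and it is EXPSPACE-hard for linear programs.*

*Proof.* By [9], these bounds hold for containment of a Datalog program $P$ in a union $Q_1\cup\dots\cup Q_m$ of CQs. We may take these to be Boolean and to have disjoint variables. We remove the union by the usual selector construction.

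Give each EDB relation a new first argument, which is 1 throughout $P$. Let $P'$ have a new goal, which requires the old goal and the following facts:

- a canonical database of each $Q_i$, with first argument 0;
- $sel(\bar e)$ for each unit vector $\bar e\in\{0,1\}^m$;
- $t(\bar c)$ for one tuple $\bar c$ that satisfies $\beta$.

Let $Q'$ consist of $sel(Z_1,\dots,Z_m)$, the body of each $Q_i$ with first argument $Z_i$, and $t(\bar X),\beta(\bar X)$. If the facts with first argument 1 satisfy some $Q_i$, then together with the listed facts they satisfy $Q'$. If they satisfy no $Q_i$, then adding just the listed facts leaves $Q'$ false. Hence $P'\sqsubseteq Q'$ if and only if $P\sqsubseteq\bigcup_i Q_i$. Linearity is preserved. ∎

## 6. Tame filters. Counterexamples with few runs

In this section and the next, $\beta$ is tame and $n$ is the total size of $P$ and $Q$, including $\beta$. A *constant* is any constant of $P$ or $Q$.

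A derivation tree is *generic* if, for every node $v$, each nonconstant value that occurs both inside and outside the subtree of $v$ occurs in the head of $v$.

**Lemma 6.1.** *If there is a counterexample, then there is a generic one.*

*Proof.* Let $T$ be a counterexample. For each nonconstant value $c$, connect a node to its parent when $c$ occurs in the head of the node. This divides the nodes containing $c$ into connected components. In each component, replace $c$ by a value of its own. Choose the new values so close to the old ones that all strict inequalities among values and constants survive. Each instantiated rule keeps its order type, so we obtain a generic derivation tree $T'$.

Restoring the old values sends a match in $D_{T'}$ to a match in $D_T$, whose arrangement is false. The arrangement of the former arises from that of the latter by splitting free letters, so it is false by (T0). ∎

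**Lemma 6.2.** *Any list of at least $(2m)^{2m}$ strictly increasing $m$-tuples has two members for which the positions $1,\dots,m$ can be cut into consecutive segments such that:*

1. *all entries of both tuples in an earlier segment are smaller than all entries of both in a later segment;*
2. *each segment either is a single position on which the tuples agree, or is* separated*, meaning that all entries of one tuple there are smaller than all entries of the other.*

*Proof.* We maintain a sublist and a division into segments such that (1) holds for all pairs in the sublist. Initially there is one segment.

Let the sublist have $N$ members, and suppose that no pair satisfies (2). Then every pair has a segment of length at least two in which the first entry of one tuple lies in the closed interval spanned by the other. By averaging over the $N(N-1)/2$ pairs, there are such a segment and a point $x$ that lies in the intervals of at least $1+(N-1)/(2m)\ge N/(2m)$ members.

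Each of these members $t$ has positions $j,j+1$ in the segment with $t_j\le x<t_{j+1}$ or $t_j<x\le t_{j+1}$. At least $N/(2m)^2$ of them have the same $j$ and the same alternative. Keep these, and cut the segment after position $j$. Condition (1) still holds.

There are at most $m-1$ cuts, so at least two members always remain. If all segments become single positions, any pair satisfies (2). ∎

For a node $v$ of a generic tree, we divide the values into three sets:

- $S_v$ consists of the constants and the values in the head of $v$;
- $In_v$ consists of the other values in the subtree of $v$;
- $Out_v$ consists of all remaining values.

No instantiated rule, and hence no fact, contains both a value of $In_v$ and a value of $Out_v$. The set $In_{v'}$ is contained in $In_v$ if $v'$ is a descendant of $v$, and is disjoint from it if the two nodes are incomparable.

List the values of the tree and the constants in increasing order, with $-\infty$ and $+\infty$ at the ends. A *run* of a set is a maximal stretch of consecutive entries belonging to it. Put
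$$M=(n+2)^n\,n^{n+3}\,(2n)^{2n}+n+1 .$$

**Theorem 6.3.** *If $\beta$ is tame and $P\not\sqsubseteq Q$, then there is a generic counterexample in which every $In_v$ has at most $M$ runs.*

*Proof.* Choose a generic counterexample $T$ that minimizes the sum, over all nodes $v$, of the number of runs of $In_v$. Suppose that some $In_v$ has more than $M$ runs.

A *site* is a run $R$ of $In_v$ immediately followed by a run $R'$ of $Out_v$, which in turn is immediately followed by a value $y\in In_v$. In each interval cut out by $S_v$, every run of $In_v$ except the last begins a site. Since $|S_v|\le n$, there are more than $M-n-1$ sites. The sets $R\cup R'$ of different sites occupy disjoint intervals.

To *exchange* at a site, permute the values of $R\cup R'$ throughout the tree so that $R'$ comes before $R$, keeping the order within each. Every instantiated rule keeps its order type. So the result is a generic derivation tree, and its matches correspond one-to-one to those of $D_T$.

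**An exchange decreases the sum.** Let $x$ be the entry before $R$. Let $r_1,r_2$ be the first and last entries of $R$, and let $r'_1,r'_2$ be those of $R'$. The exchange replaces the neighbouring pairs
$$(x,r_1),\ (r_2,r'_1),\ (r'_2,y)\qquad\text{by}\qquad (x,r'_1),\ (r'_2,r_1),\ (r_2,y).$$
Let $f$ be the indicator function of a set $In_{v'}$. The sum of $|f(s)-f(t)|$ over all neighbouring pairs $(s,t)$ is twice its number of runs.

If $In_{v'}\subseteq In_v$, the contribution of the three pairs changes from $f(r_1)+f(r_2)+f(y)$ to $f(r_1)+|f(r_2)-f(y)|$. It does not increase, and it decreases for $v'=v$.

Otherwise $f$ has a constant value $\varphi$ on $In_v$. The contribution then changes by
$$|f(x)-f(r'_1)|-|f(x)-\varphi|-|\varphi-f(r'_1)|\ \le\ 0.$$

By minimality, no exchange yields a counterexample. Hence each site has a match in $D_T$ whose arrangement $uFGu'$ is false while $uGFu'$ is true. Here the block $F$ consists of the letters with values in $R$, and the block $G$ of those with values in $R'$.

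**Choosing two sites.** The *kind* of a match records, for each variable, whether its value lies in $In_v$, lies in $Out_v$, or is a particular element of $S_v$. There are at most $(n+2)^n$ kinds and at most $n^{n+3}$ factorized arrangements $uFGu'$. So at least $(2n)^{2n}$ sites have matches that agree in both respects.

Apply Lemma 6.2 to the tuples of values that these matches give to the letters. We obtain matches $\mu,\nu$ from different sites, and a division of the word $uFGu'$ into segments.

One of the two sites lies entirely before the other. By condition (1) of the lemma, no cut between segments falls inside $FG$. Thus $FG$ lies in one segment, which is separated.

A letter with a value in $S_v$ has the same value under $\mu$ and $\nu$, so it lies in no separated segment. Every letter of a separated segment is therefore free. We call it *inner* or *outer* according to whether its values lie in $In_v$ or in $Out_v$.

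**Combining the matches.** Let $\lambda$ agree with $\mu$ on the variables sent to $In_v$, and with $\nu$ on all others. Define $\lambda'$ with $\mu$ and $\nu$ interchanged. No subgoal has variables sent to both $In_v$ and $Out_v$. So on each subgoal, each of $\lambda,\lambda'$ agrees with $\mu$ or with $\nu$. Both are therefore matches in $D_T$, and their arrangements are false.

Consider the separated segments that have both inner and outer letters. Let $F_i$ and $G_i$ be the subwords of inner and outer letters in the $i$-th of them. Under one of $\lambda,\lambda'$ this segment reads $F_iG_i$, and under the other it reads $G_iF_i$. The other segments, and the order of the segments, are unchanged.

By Lemma 4.2, after interchanging the names $F_i,G_i$ where necessary, every choice of shuffles in these segments gives a false arrangement. But $uGFu'$ is such a choice, since it only moves the outer block $G$ past the inner block $F$ within one segment. This contradicts the truth of $uGFu'$. ∎

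## 7. A Containment Test for tame filters

**Theorem 7.1.** *Containment of a Datalog$^{AC}$ program in a query $Q_0+\beta$ with $\beta$ tame is in 2EXPTIME, and in EXPSPACE for linear programs. This holds even if $Q_0$ has local ACs and the tame filter is part of the input.*

*Proof.* We compute finite summaries of derivation trees from the leaves upwards.

**Summaries.** A *piece* is a generic derivation tree $T$ of some IDB fact, together with a partition of $In_{root}$ into at most $M$ *bands*. Each band is consecutive in the sorted list of the values of $T$ and the constants. The *items* of the piece are the constants, the values in the head of the root, and the bands. Its *outline* records the head predicate, the order of the items, and which item each constant and each head argument is.

A *partial match* maps some of the relational subgoals of $Q$ homomorphically into $D_T$. Its *trace* records this set of subgoals, the item containing the value of each of their variables, and all comparisons among these values. The *summary* of a piece consists of its outline and the set of all its traces. Since $M=2^{\mathrm{poly}(n)}$, a summary has $2^{\mathrm{poly}(n)}$ bits.

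**Applying a rule.** Take a rule and one summary for each of its IDB subgoals. A *layout* consists of:

1. an order type of the variables of the rule that satisfies its ACs;
2. an insertion of the bands of the given summaries into this order, as pairwise distinct new points, that agrees with every outline;
3. a partition of the points other than the constants and head values into at most $M$ groups of consecutive points.

A layout also has $2^{\mathrm{poly}(n)}$ bits.

Any pieces with the given summaries can be combined according to the layout. Choose values for the variables of the rule and disjoint intervals for the bands, in the prescribed order. Move each piece into place by an order-preserving map that fixes the constants, and add the instantiated rule as the root. The resulting tree is generic, and the groups give its bands.

The new summary depends only on the layout and the old summaries. A partial match in the new tree is a union of partial matches into the old pieces and into the EDB facts of the root. These have disjoint sets of subgoals and agree on shared variables. Agreement can occur only at a constant or at a value of the root rule, so it can be read from the traces. Two values in the same old band are compared by the trace from that piece, and any other two are compared by the layout. Hence the new summary can be computed in time $2^{\mathrm{poly}(n)}$.

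**The test.** Starting with the rules that have no IDB subgoal, generate summaries until no new one appears. This takes doubly exponential time. Report $P\not\sqsubseteq Q$ if some summary for $goal$ has no trace that covers all relational subgoals and satisfies $\beta$ and the local ACs.

Every generated summary belongs to a piece, so such a report is correct. Conversely, take the counterexample of Theorem 6.3. At each node $v$, use as bands the runs of $In_v$ in the whole tree. The bands of the children of $v$ are disjoint intervals that contain no value of the rule at $v$, and each lies within a band of $v$. So the sorted list of values supplies a layout at every node, and the summary of the whole tree is generated.

For a linear program, guess the rules and layouts one at a time, storing only the current summary. This uses exponential space, and Savitch's theorem completes the proof. ∎

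Theorem 1.1 follows from Theorem 5.2, Proposition 5.3 and Theorem 7.1.

## 8. Contained Rewritings and Maximally Contained Rewritings

### 8.1 Checking a recursive rewriting

**Theorem 8.1.** *Fix a satisfiable filter $\beta$. Given $Q=Q_0+\beta$, CQAC views and a Datalog$^{AC}$ program $R$ over the views, deciding whether $R$ is a contained rewriting of $Q$ is 2EXPTIME-complete if $\beta$ is tame, and undecidable otherwise.*

*Proof.* Adding the view definitions to $R$ as rules reduces this problem to $\mathrm{Cont}(\beta)$. Views that copy the base relations give the reverse reduction. ∎

Suppose that $R$ computes the certain answers of another query $Q'$, as the MCRs of [2] do. For tame $\beta$, the test then decides whether every certain answer of $Q'$ is always a certain answer of $Q$. This is the relative containment of [15].

### 8.2 Existence of a finite MCR

Say that $Q$ is *bounded* for $\mathcal V$ if there is an $N$ such that every certain answer on a consistent instance is already certain on a subset of at most $N$ tuples.

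**Lemma 8.2.** *$Q$ has a finite MCR using $\mathcal V$ if and only if it is bounded for $\mathcal V$.*

*Proof.* We use the argument of [2] that MCRs compute the certain answers. Contained rewritings return only certain answers. If $t$ is certain on $I$, let $R_{I,t}$ be the CQAC that describes $I$, $t$ and their order type over the constants of $Q$ and $\mathcal V$. Certain answers are invariant under order automorphisms that fix these constants, so $R_{I,t}$ is a contained rewriting.

Hence a finite MCR computes exactly the certain answers, and its largest number of subgoals is a bound $N$. Conversely, given $N$, the finitely many $R_{I,t}$ with $|I|\le N$ form a finite MCR. ∎

**Theorem 8.3.** *For every wild $\beta$, it is undecidable whether the fixed query $Q_\beta$ has a finite MCR using given CQAC views.*

*Proof.* There are free letters $K,L$, one inside $\bar X$ and the other inside $\bar Y$, and a true arrangement $uKLu'$, such that one of the following holds:

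- **(i)** $u(K\cup L)u'$ is false;
- **(ii)** $uLKu'$ is false.

Gadget 1 gives (i). For Gadget 2, pass from a false word of the violation to a true one by repeatedly exchanging an $\bar X$-letter with an adjacent $\bar Y$-letter. Some exchange changes false to true, which gives (ii).

Fix values for the other letters, an open interval $J$ at the place of $KL$, and constants $\kappa<\kappa'$ in $J$. A *$K$-fact with value $x$* is the $a$- or $b$-fact that gives $K$ the value $x$ and gives its other variables their fixed values. Define $L$-facts likewise. All these facts use one new tag.

**Construction of the views.** There is one view for each rule in the proof of Theorem 5.2. Its head lists all variables of the rule, and its body contains the steps of the rule. The *input* of a view tuple is the argument list of the subgoal $reach$, and its *output* is that of the head $reach$, where these exist.

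Each view also has one nondistinguished variable $W\in J$. We require $W=\kappa$ for first rules and $W=\kappa'$ for the last rule. We add the following subgoals whenever their keys exist.

- In case (i), add a $K$-fact with key (output, $W$) and value $\kappa$, and an $L$-fact with key (input, $\kappa$) and value $W$. Also add $W\ge\kappa$.
- In case (ii), add a $K$-fact with key (output) and value $W$, and an $L$-fact with key (input) and value $W$.

In a consistent instance, draw an edge from one tuple to another when the output of the former is the input of the latter. This graph is acyclic, because cells increase along steps.

**Certain answers.** We claim that $Q_\beta$ is certain if and only if

- **(a)** the step facts of at most two tuples satisfy $Q_\beta$, or
- **(b)** there is a path from a first tuple to a last tuple.

Condition (a) suffices, since a tuple determines its step facts. Suppose that (b) holds and that $Q_\beta$ is false on a database that produces the instance. In case (i), $W=\kappa$ propagates along the path. In case (ii), $W$ never increases along it. Both contradict $W=\kappa'$ at the end.

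Now suppose that neither condition holds. Let $U$ consist of the first tuples and all tuples reachable from them. Then $U$ contains no last tuple, and no edge leaves $U$.

In case (i), put $W=\kappa$ on $U$ and $W=\kappa'$ elsewhere. In case (ii), give the non-first tuples in $U$ values below $\kappa$, and the non-last tuples outside $U$ values above $\kappa'$, decreasing along a topological order. Then $W$ strictly decreases along every edge. In both cases all matches with the new tag are false, and the other matches are false because (a) fails. So the instantiated view bodies form a database that falsifies $Q_\beta$. This proves the claim.

**The reduction.** If the Post instance has no solution, then (b) implies (a) by Lemma 5.1. Hence $Q_\beta$ is bounded with $N=2$.

If it has a solution, repeating that solution gives arbitrarily long counterexamples in Theorem 5.2. Their instantiated rules form view instances in which (a) fails and whose graph is a single path from a first tuple to a last tuple. The query is certain on such an instance and on none of its proper subsets, so it is not bounded. Lemma 8.2 completes the proof. ∎

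For semi-interval queries, one can decide whether recursion is needed.

**Theorem 8.4.** *Given a query all of whose ACs compare a variable with a constant, and arbitrary CQAC views, it is decidable whether the query has a finite MCR using the views.*

The proof is in Appendix B.

## 9. Conclusions

We have classified all satisfiable filters over the rationals by the complexity of checking a Datalog$^{AC}$ rewriting. A wild filter can keep two arbitrarily long sequences aligned, which makes the problem undecidable. With a tame filter, interleaved values can be pulled apart until boundedly many alternations remain. The problem then has the same complexity as it has without comparisons.

The existence of a finite MCR is undecidable for all wild filters and decidable for comparisons with constants. We have not settled it for the remaining tame filters, the simplest of which is $X\le Y$. Our proofs also use the density of the order, so they leave the classification over the integers open.

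## Appendix A. Proof of Proposition 4.3

All words in one instance of (T0), (T1) or (T2) have the same placement. This proves clause 1.

For clause 2, an arrangement falsifies a disjunction exactly when its restriction to the variables and constants of each disjunct falsifies that disjunct. Under restriction, an instance of a condition either remains an instance, or its conclusion becomes equal to a premise.

For clause 3, let $\pi$ be the placement of a satisfying assignment. On assignments with placement $\pi$, the filter $\beta$ is equivalent to $\beta_\pi$. On placements that admit no satisfying assignment, the conditions hold trivially.

**"If" direction.** Equations and stars remain true when adjacent letters are merged, which gives (T0).

In (T1) and (T2) the letters do not change, so the equations are unaffected. By symmetry, let the star be $X\le Y_1\wedge\dots\wedge X\le Y_m$, and suppose that the conclusion word is true. It suffices to find a premise word in which no additional letter precedes the letter of $X$. For (T1), take $uHFGu'$ if $X$ is in $H$, and $uFGHu'$ otherwise. For (T2), take the premise that agrees with $\varepsilon$ on the pair containing $X$, or either premise if $X$ is in a context.

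**"Only-if" direction.** By (T0), a true arrangement remains true when all letters in each gap are merged. Hence $\beta_\pi$ uses only $\le$, $\ge$ and $=$. After merging the variables that it forces to be equal, it defines a partial order $\prec$ on free letters, in which comparable letters lie in the same gap. An ordering of these letters within their gaps is true exactly when it extends $\prec$.

Suppose that $K\prec N\prec L$. Some linear extension lists the interval from $K$ to $L$ consecutively, as $KHL$. Replacing this factor by $HKL$ or by $KLH$ makes the word false, contrary to (T1). So $\prec$ has no chain of three letters.

Suppose next that $K\prec L$ and $K'\prec L'$ for four distinct letters. If also $K\prec L'$ and $K'\prec L$, some linear extension has the factor $KK'L'L$. Then (T1) fails with $H=K'L'$. Otherwise we may assume that $K'\not\prec L$. Then some linear extension has both factors $KL$ and $K'L'$. Reversing either factor alone makes it false, contrary to (T2).

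Thus the comparability graph is bipartite and has no two disjoint edges. All its edges therefore share a letter. That letter is minimal or maximal, so $\prec$ is a star. ∎

## Appendix B. Proof of Theorem 8.4

Consider sentences $\Phi$ which say that the tuples of a finite structure can be coloured, from a finite set of colours, so that no member of a given finite set of coloured structures maps homomorphically into it. They belong to the logic GMSNP. By [5, Theorem 1.2(2)], it is decidable whether such a sentence is equivalent to a first-order sentence on finite structures.

The negation of $\Phi$ is preserved by homomorphisms. A first-order sentence with this property on finite structures is equivalent there to a finite union of CQs [17]. Hence we can decide whether $\Phi$ is *bounded*, meaning that for some $N$ every structure that violates $\Phi$ has a violating subset of at most $N$ tuples. By Lemma 8.2, it suffices to construct a $\Phi$ that is bounded exactly when $Q$ is.

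We may assume that $Q$ is Boolean, by substituting for its head one representative of each of the finitely many order types of answers. Let $C$ be the constants of the resulting query and of the views. We may also assume that every view tuple has a value outside $C$. To arrange this, add to each view a head variable that occurs in a new unary relation and must differ from all constants. Certain answers depend only on the old columns, so boundedness is unaffected.

**Construction of $\Phi$.** Introduce a relation $V_o$ for each view $V$ and each order type $o$ over $C$ of a tuple that $V$ can return. Encode such a tuple as $V_o$ applied to its distinct nonconstant values, in increasing order. This encodes a consistent instance $I$ as a structure $\mathfrak A_I$.

A *colour* of a $V_o$-tuple is an order type of all variables in the definition of $V$ that satisfies its ACs and induces $o$ on its head. A coloured encoding gives a database: instantiate each view body according to its colour, using fresh values wherever the colour does not force a head value or a constant. Let $\Phi$ forbid the coloured encodings with at most $|Q|$ tuples whose databases satisfy $Q$. Up to isomorphism they are finitely many, and they can be listed.

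The query $Q$ is preserved by homomorphisms that fix $C$ and preserve gaps. A homomorphism of coloured encodings induces such a map between their databases. We deduce that
$$\mathfrak A_I\models\Phi\quad\Longleftrightarrow\quad Q\text{ is not certain on }I. \tag{2}$$
From left to right, the database of an admissible colouring produces $I$. It falsifies $Q$, since a match uses the facts of at most $|Q|$ tuples. From right to left, take $D$ with $I\subseteq\mathcal V(D)$ on which $Q$ is false. Colour each tuple by the order type of an assignment that produces it from $D$. The database of this colouring maps into $D$, fixing $C$ and preserving gaps, so no forbidden structure maps into the colouring.

By (2), if $\Phi$ is bounded, then so is $Q$.

**Structures that are not encodings.** Let $\mathfrak A$ be any finite structure that violates $\Phi$. Choose $m$ points in each gap. For each tuple $V_o(a_1,\dots,a_j)$ of $\mathfrak A$, form all tuples
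$$V_o\big((a_1,q_1),\dots,(a_j,q_j)\big),$$
where $q_1<\dots<q_j$ are chosen points in the gaps prescribed by $o$. Give the elements $(a,q)$ pairwise distinct values close to $q$. The result is the encoding of a consistent instance $I_m$, and it maps to $\mathfrak A$ by projection.

We claim that it violates $\Phi$ for large $m$. Otherwise, take an admissible colouring. The product Ramsey theorem gives subsets of the chosen points, as large as we wish in each gap, on which the colour of a tuple depends only on its projection. This defines a colouring of $\mathfrak A$, so some forbidden encoding maps into it by a homomorphism $f$. Send the values $x$ of this encoding to points $q_x$ in those subsets, preserving order and gaps. Then $x\mapsto(f(x),q_x)$ maps the forbidden encoding into the admissible colouring, a contradiction.

Now suppose that $Q$ is bounded by $N$. By (2), at most $N$ tuples of $\mathfrak A_{I_m}$ already violate $\Phi$, and so does their image in $\mathfrak A$. Hence $\Phi$ is bounded. ∎
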